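# Exact Failure Exponent and Optimal High-Confidence Runtime of the Cross-Entropy Algorithm without Margins on OneMax

Claude

*Autonomous unpublished manuscript*

Abstract—**This article determines how many evaluations the cross-entropy algorithm, with fixed parameters and without margins, needs to solve OneMax with overwhelming probability.**

Let the initial model be uniform, and let the permitted failure probability satisfy $\delta=n^{-\omega(1)}$ and $\ln\ln(1/\delta)=o(n^{1/3})$. We prove that the best runtime over all sample sizes $N$, elite sizes $M$ and smoothing parameters $\rho$ is $(c^*+o(1))\,n\ln(1/\delta)$. The constant $c^*\in(1.55,1.67)$ comes from a one-dimensional variational problem. It is attained only if $M/N$ tends to $0.27\ldots$. The result rests on sharp asymptotics for the number of iterations and for the exponential rate of the failure probability.

We also treat all initial models bounded away from 0 and all ratios $M/N$ bounded away from 1. There, $O\big((1+\sqrt{n/\ln(N/M)})/\rho\big)$ iterations suffice, up to an explicit failure probability. This strengthens the OneMax theorem of Wu, Kolonko and Möhring in its hypotheses, its iteration bound and its probability guarantee.

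Index Terms—**Cross-entropy algorithm, estimation of distribution algorithms, stochastic runtime analysis, large deviations, genetic drift.**

## I. Introduction

The cross-entropy (CE) algorithm [2] searches by adapting a probability distribution, called the model. In every iteration it draws $N$ solutions, keeps the best $M$, and moves the model by a fraction $\rho$ towards their empirical marginals. On bit strings it coincides with population-based incremental learning (PBIL, [3]). For $\rho=1$ it is the univariate marginal distribution algorithm (UMDA).

Unless the marginals are kept away from 0 and 1 by *margins*, CE can lose a bit value forever, and its expected runtime is infinite. The appropriate measure is then the *stochastic runtime*: the number of evaluations after which the optimum has been seen with probability $1-\delta$, for very small $\delta$.

Wu, Kolonko and Möhring [1] gave the first result of this kind for OneMax. They assumed $M=\Omega(n^{1+\epsilon})$, $N=\omega(M)$ and initial marginals in $\Omega(1)$. They showed that $O(n^{1/2+\epsilon/3}/\rho)$ iterations suffice with probability $1-2^{-\Omega(n^{\epsilon/3})}$, which leads to the runtime $O(n^{1.5+4\epsilon/3}\ln n)$.

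Later work on OneMax has concentrated on special cases. Witt [4] proved the bound $O(M\sqrt n)$ for the UMDA with $N=(1+\Theta(1))M$ and $M\ge c\sqrt n\ln n$, including a high-probability version without margins. Dang, Lehre and Nguyen [5] obtained $O(\sqrt n)$ expected iterations for the UMDA with margins, and allowed $N/M$ to grow. Krejca and Witt [6] proved the lower bound $\Omega(M\sqrt n+n\ln n)$ with margins and constant $N/M$. Sudholt and Witt [7] showed that the case $N=2$, $M=1$ with margins has optimal expected runtime $\Theta(n\ln n)$. For general $\rho$, Lehre and Nguyen [8] analyzed LeadingOnes and BinVal, and Doerr and Zheng [9] gave exponential tail bounds for the genetic drift of a single marginal. Recent high-probability results concern multi-valued variants of the compact genetic algorithm, see [10]. The OneMax runtime bounds in these papers leave constant factors open, and their iteration counts do not improve as $N/M$ grows.

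Sharper predictions come from approximate models. Mühlenbein and Schlierkamp-Voosen [11] used an infinite population and a normal approximation to derive a sine-shaped trajectory and the convergence time $\frac\pi2\sqrt n/I$, where $I$ is the selection intensity. The loss of a bit value has been modeled as a gambler's ruin [12] and, in population genetics, by a diffusion with constant selection [13]. The ratio $0.27$ is known as the optimal truncation ratio of recombinative evolution strategies on the sphere [14], where the same Gaussian expression is maximized as below.

This article proves three theorems on CE without margins.

Theorem 1 holds when the initial marginals are bounded away from 0 and $M/N$ is bounded away from 1. Under the hypotheses of [1], it gives $o(\sqrt n/\rho)$ iterations with failure probability $e^{-\omega(n^{1/2+\epsilon})}$. For $\rho=1$ this is also below the $O(\sqrt n)$ iterations of [4] and [5].

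Theorem 2 concerns the uniform initial model, under growth conditions on the parameters. It confirms the time predicted in [11], with an extra factor $1/\rho$, and it identifies the exact exponent of the failure probability. That exponent is strictly larger than the one predicted by a diffusion with constant selection.

Theorem 3 is our main result. For the uniform initial model, $\delta=n^{-\omega(1)}$ and $\ln\ln(1/\delta)=o(n^{1/3})$, it shows that the optimal stochastic runtime is $(c^*+o(1))\,n\ln(1/\delta)$. Its lower bound covers every choice of $N$, $M$ and $\rho$. For example, the confidence $1-2^{-n^{\epsilon/3}}$ costs $(c^*\ln2+o(1))\,n^{1+\epsilon/3}$ evaluations. To our knowledge, neither the exact exponent nor the optimal constant was known before, even for the UMDA.

The proofs use several classical devices: conditioning on an order statistic [15], negative correlation under log-concave reweighting (compare [16]), Fisher's angular transformation, sample-path large deviations of Freidlin–Wentzell type [17], and the Laplace-transform recursion for branching processes.

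Section II fixes the algorithm and the notation. Section III states and discusses the theorems, and Section IV concludes. All proofs are in the Appendix.

## II. The Algorithm

We maximize OneMax, $f(s)=\sum_{i=1}^ns_i$, on $\{0,1\}^n$. A model is a vector $\mathbf\Pi=(p_1,\dots,p_n)\in[0,1]^n$. It stands for the product distribution in which bit $i$ equals 1 with probability $p_i$.

**Algorithm 1 (CE).** The input is a model $\mathbf\Pi_0$, integers $1\le M\le N$, and $\rho\in(0,1]$. For $t=0,1,2,\dots$:

1. Draw $N$ independent solutions from $\mathbf\Pi_t=(p_{t,1},\dots,p_{t,n})$.
2. Select the $M$ fittest, the *elite*. Break ties by sampling order or at random.
3. Let $\mathbf W_t=(w_{t,1},\dots,w_{t,n})$ be the average of the elite solutions.
4. Set $\mathbf\Pi_{t+1}=(1-\rho)\mathbf\Pi_t+\rho\mathbf W_t$.

This is the algorithm of [1]. Its parameters may depend on $n$, but they do not change during a run. Let $\tau\in\{0,1,\dots,\infty\}$ be the first iteration that samples the optimum $1^n$. The *runtime* is the number of solutions drawn up to and including the first optimal one. It lies in $(N\tau,N(\tau+1)]$.

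For $M<N$, the *selection intensity* $I$ is the expected average of the $M$ largest among $N$ independent standard normal variables. We put
$$\ell=\ln\frac NM,\qquad T=\frac{\pi\sqrt n}{2\rho I},\qquad R=\frac{MI}{\rho\sqrt n}.\tag{1}$$
Here $T$ will be the number of iterations, and $R$ the scale of the logarithm of the failure probability. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

## III. Main Results

### A. A tail bound for general initial models

**Theorem 1.** *For $a,\beta\in(0,1)$ there are constants $c,C>0$ with the following property. Let $M\le\beta N$, $\rho\in(0,1]$, and $p_{0,i}\ge a$ for all $i$. Let $d\ge\max\{1,\sum_i(1-p_{0,i})\}$ and $g=\min\{1,\sqrt{\ell/d}\}$. Then*
$$\mathbf P\Big(\tau>\frac{C}{\rho g}\Big)\le(n+2)\exp\Big(-\frac{cMg}{\rho}\Big).$$

One may always take $d=n$. If $N=\omega(M)$, then $g=\omega(n^{-1/2})$, which gives the improvement of [1, Theorem 1] stated in the Introduction. The theorem needs no lower bound on $M$, since a small $\rho$ or a large $N/M$ can take the place of a large elite.

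### B. The exact number of iterations and the exact failure exponent

For $0<\theta\le\pi/2$ define
$$A(\theta)=\inf\ \frac12\int_0^{s_*}\Big(\vartheta'(s)-\frac{\cos\vartheta(s)}{\cos s}\Big)^2ds,\qquad A=A(\pi/2).\tag{2}$$
The infimum is over all $s_*\in(0,\pi/2)$ and all absolutely continuous $\vartheta:[0,s_*]\to\mathbb R$ with $\vartheta(0)=0$ and $\vartheta(s_*)\le-\theta$. Lemma 5 shows that
$$2.329<\frac2{4-\pi}\le A\le\frac{9\pi}{8\sqrt2}<2.5.\tag{3}$$

**Theorem 2.** *Let $\mathbf\Pi_0$ be uniform, $M<N$, $\ln(N/\rho)=o(n)$ and $R\to\infty$. Fix $\epsilon\in(0,1)$.*

a) *$\mathbf P(\tau<(1-\epsilon)T)\to0$.*

b) *If $M\le\beta N$ for a constant $\beta<1$, then $\mathbf P(\tau>(1+\epsilon)T)\le n\,e^{-(A-o(1))R}$.*

c) *If $\ell=o(n^{1/3})$, then $\mathbf P(\tau=\infty)\ge e^{-(A+o(1))R}$.*

Suppose that the conditions of b) and c) hold and that $R=\omega(\ln n)$. Then both $\mathbf P(\tau>(1+\epsilon)T)$ and $\mathbf P(\tau=\infty)$ equal $e^{-(A+o(1))R}$. Running beyond $(1+\epsilon)T$ iterations therefore does not improve the exponent. For $N=\omega(M)$, the regime of [1], we have $I\sim\sqrt{2\ell}$ and hence $T\sim\frac\pi\rho\sqrt{n/(8\ell)}$.

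To interpret (2), write a marginal as $(1+\sin\vartheta)/2$ and rescale time so that the run ends at $\pi/2$. Typical marginals follow $\vartheta(s)=s$, which has cost zero. The constant $A$ is the least cost of steering one marginal to 0 while the others behave typically. Freezing the selection strength at its initial value, as in the formula of [13], would give the constant 2.

### C. The optimal stochastic runtime

Let
$$\kappa=\max_{z\in\mathbb R}\frac{\varphi(z)^2}{1-\Phi(z)}=0.4049\ldots,\qquad c^*=\frac{\pi}{2A\kappa}.$$
The maximizer $z^*\approx0.612$ is unique, and we put $\beta^*=1-\Phi(z^*)\approx0.270$. By (3), $1.55<c^*<1.67$.

Let $Q^*(n,\delta)$ be the least $Q$ for which some choice of $N$, $M$ and $\rho$ has runtime at most $Q$ with probability at least $1-\delta$, starting from the uniform model.

**Theorem 3.** *Let $\delta=\delta(n)\to0$ with $\ln\ln(1/\delta)=o(n^{1/3})$.*

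a) *We have*
$$(c^*-o(1))\,n\ln(1/\delta)\le Q^*(n,\delta)\le(c^*+o(1))\,n\ln(n/\delta).$$
*The upper bound can be achieved with any constant $\rho\in(0,1]$.*

b) *If also $\delta=n^{-\omega(1)}$, then $Q^*(n,\delta)=(c^*+o(1))\,n\ln(1/\delta)$. Every family of parameters that achieves this runtime has $M/N\to\beta^*$. Every family with $N=\omega(M)$ needs $\omega(n\ln(1/\delta))$ evaluations.*

Thus the choice $N=\omega(M)$ saves iterations, but at these confidence levels it loses an unbounded factor in evaluations.

## IV. Conclusion

For CE with fixed parameters, a uniform start and no margins, we have determined the optimal stochastic runtime on OneMax up to a factor $1+o(1)$. This holds for superpolynomially small failure probabilities with $\ln\ln(1/\delta)=o(n^{1/3})$. To first order, the cost of a given confidence is governed by the selection ratio, and $\rho$ only trades the number of iterations against their size.

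We have no closed form for $A$, and we do not know the failure exponent when $\ln(N/M)$ has order $n^{1/3}$ or more. Our lower bounds do not cover margins or parameters that change during the run. It would be interesting to know how much these can gain.

## Appendix

We assume $M<N$ unless stated otherwise. For a model $\mathbf\Pi$ we write $q_i=1-p_i$, $D=\sum_iq_i$ and $\sigma^2=\sum_ip_iq_i\le D$. An index $t$ refers to $\mathbf\Pi_t$, and $\mathcal F_t$ is the history before iteration $t$. A sample contains $1^n$ if and only if its elite does, so the elites determine $\tau$.

### The proof of Theorem 1

We begin with four lemmas on a single iteration, which serve all three theorems.

Let $X$ be drawn from $\mathbf\Pi$, let $S=f(X)$, and let $u\in(0,1)$. Choose an integer $k^*$ and a function $\chi:\mathbb Z\to[0,1]$ that is 0 below $k^*$, is 1 above $k^*$, and satisfies $\mathbf E\chi(S)=u$. Then $\mathbf P(S>k^*)\le u\le\mathbf P(S\ge k^*)$. The distribution
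$$\nu(s)=\mathbf P(X=s)\,\chi(f(s))/u$$
describes the best $u$-fraction of the model. Its marginals are denoted by $\gamma_i$.

**Lemma 1.** *The sequence of elites can be generated as follows. In iteration $t$, draw $U_t$, independently of $\mathcal F_t$, as the $(M+1)$-th smallest of $N$ independent uniform variables on $(0,1)$. Then draw $M$ independent solutions from the distribution $\nu$ that belongs to $\mathbf\Pi_t$ and $u=U_t$.*

*Proof.* Given their fitness values, the $N$ solutions are independent, and each has the law of $X$ conditioned on its fitness. Hence the law of the elite multiset is the same for all tie-breaking rules that ignore the bits.

Give each solution an independent uniform label, let its fitness be the corresponding upper quantile of $S$, and select the $M$ smallest labels. Given that the next label equals $u$, the selected labels in random order are independent and uniform on $(0,u)$. Each of them produces a solution with law $\nu$. □

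Put $x_t=-\ln U_t$, $\bar x=\mathbf Ex_t$, $\xi_t=x_t/\bar x$ and $K=(M+1)\bar x$. For a standard normal $G$, define
$$J(x)=\mathbf E[G\mid G\ge z]=e^x\varphi(z),\qquad\text{where }1-\Phi(z)=e^{-x}.$$
Then $J(0)=0$ and $J(x)\sim\sqrt{2x}$ as $x\to\infty$. Conditioning on an order statistic as in Lemma 1 gives $I=\mathbf EJ(x_t)$.

**Lemma 2.**

a) *We have $\max\{\ell/2,\ \ell-1/M\}\le\bar x\le\ell$, $K\ge1$ and $\operatorname{Var}\xi_t\le1/K$. For $|y|\le K/2$, $\mathbf Ee^{y(\xi_t-1)}\le e^{y^2/K}$.*

b) *The function $J$ is increasing and concave, and $J(x)\le\sqrt{2x}$. Moreover,*
$$\max\{\tfrac12,\ 1-K^{-1/2}\}\,J(\bar x)\le I\le J(\bar x),\qquad\operatorname{Var}J(x_t)\le4I^2.$$
*For $|y|\le K/8$, $\mathbf Ee^{y(J(x_t)/I-1)}\le e^{16y^2/K}$.*

*Proof.* a) By Rényi's representation [15], $x_t$ has the law of $\sum_{k=M+1}^NE_k/k$ with independent standard exponential variables $E_k$. The bounds on $\bar x=\sum_{k=M+1}^N1/k$ and on $K$ are elementary. The other claims follow from $\sum_k(k\bar x)^{-2}\le1/K$ and from $-\ln(1-v)-v\le v^2$ for $|v|\le1/2$.

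b) Differentiation gives $J'(x)=J(x)-z>0$. The derivative of this expression with respect to $z$ is $-\operatorname{Var}(G\mid G\ge z)<0$, so $J$ is concave. Jensen's inequality gives $e^{yJ(x)}\le e^{x+y^2/2}$ for all $y$, hence $J(x)\le\sqrt{2x}$. It also gives $I\le J(\bar x)$.

By concavity and $J(0)=0$,
$$\min\{1,\xi_t\}\le J(x_t)/J(\bar x)\le\max\{1,\xi_t\}.$$
Since $\mathbf E(1-\xi_t)_+\le\frac12K^{-1/2}$, the lower bound on $I$ follows. Hence $|J(x_t)-J(\bar x)|\le2I|\xi_t-1|$, which bounds the variance. Finally, let $x'$ be an independent copy of $x_t$. By Jensen's inequality and convexity,
$$\mathbf Ee^{y(J(x_t)/I-1)}\le\mathbf E\cosh\big(y(J(x_t)-J(x'))/I\big)\le\mathbf E\cosh(4y(\xi_t-1)).$$
Now apply a). □

**Lemma 3.** *Let $Z$ count the zeros in a fixed set of positions, and let $m=\mathbf E_\nu Z$. Then $\mathbf E_\nu e^{y(Z-m)}\le e^{y^2n/8}$ for $y\in\mathbb R$, and $\mathbf E_\nu e^{yZ}\le e^{(e^y-1)m}$ for $y\ge0$.*

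*Proof.* The tilt of $\nu$ by $e^{yZ}$ is again a product distribution reweighted by $\chi(S)$. For $i\ne j$, put $H(r)=\mathbf E\chi(S-X_i-X_j+r)$ under that product distribution. The sequence $\chi$ is log-concave without internal zeros, and convolution with a Bernoulli law preserves this property. Thus $H(0)H(2)\le H(1)^2$.

This inequality says that $X_i$ and $X_j$ have non-positive covariance under the tilt of $\nu$. So $\psi(y)=\ln\mathbf E_\nu e^{yZ}$ satisfies $\psi''\le\min\{n/4,\psi'\}$. Integration gives both claims. □

**Lemma 4.** *Let $x=-\ln u$. Then $\gamma_i\ge p_i$ for all $i$, and the following hold.*

a) *For each $x_0>0$ there is $c>0$ such that $\gamma_i-p_i\ge c\,p_iq_i\min\{1,\sqrt{x/D}\}$ whenever $x\ge x_0$.*

b) *Fix $c_\sigma>0$ and a sequence $\Lambda=o(n)$. Uniformly over all $i$, all models with $\sigma^2\ge c_\sigma n$ and all $u\in[e^{-\Lambda},1-e^{-\Lambda}]$,*
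$$\gamma_i-p_i=(1+o(1))\,p_iq_i\,J(x)/\sigma .$$

*Proof.* The sequence $H(r)=\mathbf E\chi(S-X_i+r)$ is nondecreasing and log-concave. From $u=p_iH(1)+q_iH(0)$ and $\gamma_i=p_iH(1)/u$ we get
$$\gamma_i-p_i=p_iq_i\,\frac{H(1)-H(0)}u\ge0,\qquad H(0)\le u\le H(1).\tag{4}$$
We also have
$$\mathbf P(S\ge k^*-r+2)\le H(r)\le\mathbf P(S\ge k^*-r).\tag{5}$$

a) The Chernoff bound for the number of zeros gives $k^*\le\mathbf ES+\sqrt{2Dx}$. Let
$$r=\Big\lceil2+\sqrt{2Dx}+\sqrt{D/(1-e^{-x_0/2})}\Big\rceil=O(1+\sqrt{Dx}).$$
By (5) and Chebyshev's inequality, $H(r)\ge e^{-x/2}$. As $H(0)\le e^{-x}$, log-concavity yields $H(0)/H(1)\le e^{-x/(2r)}$. Now (4) gives $\gamma_i-p_i\ge p_iq_i(1-e^{-x/(2r)})$, which proves a).

b) By (4), it suffices to show that $H(1)-H(0)\sim\varphi(\Phi^{-1}(u))/\sigma$. Neither side changes if we flip all bits and replace $\chi(k)$ by $1-\chi(n-k)$ and $u$ by $1-u$. So let $u\le1/2$. By passing to subsequences, it suffices to treat sequences of instances along which $u$ converges.

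We interpolate $\ln H$ linearly. We use the fact that if concave functions converge pointwise near 0 to a differentiable function, then their one-sided slopes at 0 converge to its slope.

Suppose first that $u\to1-\Phi(z)>0$. By (5) and the central limit theorem, $\ln H(y\sigma)\to\ln(1-\Phi(z-y))$. The limit has slope $\varphi(z)/(1-\Phi(z))$ at $y=0$.

Suppose now that $u\to0$. For $v\to0$ we have $\ln\mathbf Ee^{v(S-\mathbf ES)}\sim v^2\sigma^2/2$. Since $x\to\infty$ and $x=o(\sigma^2)$, the Gärtner–Ellis theorem [17, Theorem 2.3.6] gives
$$\ln\mathbf P\big(S\ge\mathbf ES+y\sigma\sqrt{2x}\big)\sim-y^2x\qquad(y>0).$$
Hence $k^*=\mathbf ES+(1+o(1))\sigma\sqrt{2x}$. By (5), $x^{-1}\ln H(y\sigma\sqrt{2x})\to-(1-y)^2$ for $y<1$. This limit has slope 2 at $y=0$.

In both cases $\ln(H(1)/H(0))\sim J(x)/\sigma=o(1)$. Together with $H(0)\le u\le H(1)$, this gives $H(1)-H(0)\sim uJ(x)/\sigma$, as required. □

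*Proof of Theorem 1.* All constants depend only on $a$ and $\beta$. Write $g(D)=\min\{1,\sqrt{\ell/D}\}$.

Call iteration $t$ *strong* if $x_t\ge\bar x/2$. In that case $x_t\ge\ell/4\ge\frac14\ln(1/\beta)$. By Lemma 2 a) with $y=-K/4$, an iteration fails to be strong with probability at most $e^{-K/16}\le e^{-M\ell/32}$. It follows that for some $c_1\in(0,1]$,
$$\mathbf Ee^{-v\mathbf 1_{\rm strong}}\le e^{-c_1v}\qquad(0\le v\le M\ell).\tag{6}$$
Indeed, at $v=M\ell\ge\ln(1/\beta)$ the left side is at most $e^{-v/32}+(1-e^{-v/32})e^{-v}$. Convexity of its logarithm extends the bound to smaller $v$.

Let $\zeta$ be the first time at which $\min_ip_{t,i}<a/2$ or $D_t>2d$. For a set $B$ of positions put $D_t(B)=\sum_{i\in B}q_{t,i}$. Let $t<\zeta$ and $0\le y\le g(D_t)$. By Lemmas 1, 3 and 4 a), and since $e^y-1\le y+y^2$,
$$\mathbf E\big[e^{\frac{yM}\rho(D_{t+1}(B)-D_t(B))}\,\big|\,\mathcal F_t,U_t\big]\le\exp\big(MD_t(B)\,[y^2-c_2\,y\,g(D_t)\mathbf 1_{\rm strong}]\big)$$
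for some $c_2\in(0,1]$. As $D_t(B)\,y\,g(D_t)\le\ell$, we may average over $U_t$ with (6). With $c_0=c_1c_2/2$ we obtain
$$\mathbf E\big[e^{\frac{yM}\rho(D_{t+1}(B)-D_t(B))}\,\big|\,\mathcal F_t\big]\le e^{-My^2D_t(B)}\qquad(0\le y\le c_0g(D_t)).\tag{7}$$

Take $y=c_0g/2$. By (7), $\exp(yMD_t(B)/\rho)$ stopped at $\zeta$ is a supermartingale. We apply the maximal inequality to the $n$ singletons and to the set of all positions, and get
$$\mathbf P(\zeta<\infty)\le ne^{-yMa/(2\rho)}+e^{-yMd/\rho}.\tag{8}$$

To bound the time, let
$$V_t=\exp\Big(\frac{c_0M}\rho\sqrt{\ell(D_t+\ell)}\Big),\qquad y_t=c_0\sqrt{\frac\ell{D_t+\ell}}\le c_0g(D_t).$$
Concavity of the square root gives $V_{t+1}/V_t\le\exp(y_tM(D_{t+1}-D_t)/(2\rho))$. Let $\mathcal G_t$ be the event that iteration $t$ does not sample $1^n$. For $t<\zeta$, (7) and the Cauchy–Schwarz inequality yield
$$\mathbf E[V_{t+1}\mathbf 1_{\mathcal G_t}\mid\mathcal F_t]\le V_t\big(e^{-My_t^2D_t}\,\mathbf P(\mathcal G_t\mid\mathcal F_t)\big)^{1/2}.$$

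If $D_t\ge a\ell/8$, then $y_t^2D_t\ge c_0^2a\ell/9$. Otherwise $\prod_ip_{t,i}\ge e^{-2D_t/a}\ge e^{-\ell/4}$. Then every strong iteration selects only optimal solutions, so $\mathbf P(\mathcal G_t\mid\mathcal F_t)\le e^{-M\ell/32}$. In both cases the right side is at most $V_te^{-c_3M\ell}$ for a constant $c_3>0$.

Since $V_t\ge1$, it follows that
$$\mathbf P(\tau\ge L,\ \zeta\ge L)\le V_0e^{-c_3M\ell L}\le\exp\Big(M\ell\Big[\frac{2c_0}{\rho g}-c_3L\Big]\Big).$$
For $L=\lfloor C/(\rho g)\rfloor+1$ and large $C$, this is at most $e^{-M\ell/(\rho g)}\le e^{-cMg/\rho}$. Adding (8) proves the theorem. ■

### The proof of Theorem 2

After a lemma on (2), we show that the model as a whole follows the sine curve, except with a probability far below $e^{-AR}$. We then derive the large deviations of one marginal. Finally we bound the probability that a small marginal is lost for good.

Call a path in (2) *reduced* if $-\theta\le\vartheta(s)\le s$ throughout. It suffices to consider reduced paths. Indeed, we may stop a path when it first reaches $-\theta$, and replace the part before its last visit to the diagonal by the cost-free path $\vartheta(s)=s$.

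**Lemma 5.** *We have $A(\theta)\to A$ as $\theta\uparrow\pi/2$, and (3) holds.*

*Proof.* Write a reduced path as $y=\vartheta+\pi/2\in[0,\pi)$, regarded as a function of the remaining time $r=\pi/2-s$. Its cost density is $v^2/2$, where $v=y'+\sin y/\sin r$.

The path $\tan(y/2)=\tan^2(r/2)$ has $v=3\sin y/\sin r$, and $y\to0$ as $r\to0$. The substitution $u=\tan(r/2)$ shows that its total cost is
$$9\int_0^1\frac{u^2+u^4}{(1+u^4)^2}\,du=\frac94\int_0^1\frac{1+u^2}{1+u^4}\,du=\frac{9\pi}{8\sqrt2}.$$
This bounds $A(\theta)$ for every $\theta<\pi/2$.

Next fix $\epsilon\in(0,1)$ and $m=\lceil4/\epsilon\rceil$. Take a reduced path for $A(\theta)$ with cost at most $A(\theta)+\epsilon\le4$, ending at remaining time $r_0$. Put $P=1-\cos y$. For $\theta$ close to $\pi/2$ we have $P(r_0)\le\epsilon^{m+1}$. From $v^2\ge4y'\sin y/\sin r$ we get $P'\le\frac r2\cdot\frac{v^2}2$.

We claim that $P(r)\le4\epsilon r$ for some $r\ge r_0$. If $r_0\ge\epsilon^m$, take $r=r_0$. Otherwise one of the intervals $[\epsilon^{k+1},\epsilon^k]$ with $0\le k<m$ carries cost at most $\epsilon$, and then
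$$P(\epsilon^k)\le P(r_0)+\tfrac12\epsilon^{k+1}\cdot4+\tfrac12\epsilon^k\cdot\epsilon\le4\epsilon^{k+1}.$$
Follow the path until remaining time $r$, and continue linearly to $y=0$ at remaining time $r/2$. The new piece costs $O(y(r)^2/r)=O(\epsilon)$. Hence $A(\theta)\le A\le A(\theta)+O(\epsilon)$. This proves the convergence, and with it the upper bound in (3).

For the lower bound, let $a(r)=\tan^2(r/2)/(2\tan(r/2)-r)$. Then $a'=2a/\sin r-a^2$. Comparing derivatives gives $2\tan(r/2)-r\le\frac12\tan^2(r/2)\sin r$ on $(0,\pi/2]$, so $a'\le0$. Using $va\sin y\le(v^2+a^2\sin^2y)/2$, we find
$$(aP)'\le\tfrac12v^2+a'\big(1-\cos y-\tfrac12\sin^2y\big)=\tfrac12v^2+\tfrac12a'P^2\le\tfrac12v^2.$$
Integration along a path that ends at $y=0$ gives $A\ge a(\pi/2)=2/(4-\pi)$. □

From now on $\ln(N/\rho)=o(n)$, and $n$ is large. Put
$$h=\rho I/\sqrt n,\qquad\Lambda=\sqrt{n\ln(nN/\rho)},\qquad M'=\min\{M,N-M\}.$$
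Then $h\to0$, $T=\pi/(2h)$ and $\Lambda=o(n)$. Every fixed power of $nN/\rho$ is $e^{o(\Lambda)}$. So is $1/h$, because Lemma 2 gives $I\ge J(1/N)/2\ge J(1)/(2N)$. By symmetry of the normal law, $MI$ does not change when $M$ is replaced by $N-M$. With Lemma 2 this gives
$$R/h=M/\rho^2,\qquad Rh=MI^2/n\le2K/n,\qquad R\le M'/\rho.\tag{9}$$

Call iteration $t$ *regular* if $e^{-\Lambda}\le U_t\le1-e^{-\Lambda}$. A union bound over the labels gives
$$\mathbf P(t\text{ is irregular})\le2(Ne^{-\Lambda})^{M'}\le e^{-M'\Lambda/2}.\tag{10}$$

For a constant $c_\sigma>0$, let $\zeta$ now be the first time at which $\sigma_t^2<c_\sigma n$. Before $\zeta$, a sampled solution is optimal with probability at most $e^{-D_t}\le e^{-c_\sigma n}$. In a regular iteration before $\zeta$, Lemma 4 b) applies, and
$$\gamma_{t,i}-p_{t,i}=o(1),\qquad\nu(1^n)\le e^{\Lambda-c_\sigma n}\le e^{-\Lambda}.\tag{11}$$

We use the norm $\|v\|=\frac1n\sum_i|v_i|$ and write $\boldsymbol\gamma_t=(\gamma_{t,1},\dots,\gamma_{t,n})$. For every $L$ and $\epsilon>0$,
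$$\mathbf P\Big(\max_{t\le L}\Big\|\sum_{k<t}\rho(\mathbf W_k-\boldsymbol\gamma_k)\Big\|\ge\epsilon\Big)\le2^{n+1}\exp\Big(-\frac{\epsilon^2nM}{2\rho^2L}\Big).\tag{12}$$
Indeed, on this event the coordinates in one of the $2^n$ sets of positions have a sum of absolute value at least $\epsilon n/2$. For a fixed set this sum is a martingale. By Lemmas 1 and 3, its increments have conditional moment generating function at most $\exp(y^2\rho^2n/(8M))$. Doob's inequality gives (12).

In Lemmas 6 and 7, $\mathbf\Pi_0$ is uniform and $R\to\infty$. An event is *negligible* if it has probability $e^{-\omega(R)}$. A random variable $Y$ is negligible if $\{|Y|>\epsilon\}$ is negligible for each fixed $\epsilon>0$. Fix $s_1\in(0,\pi/2)$ and put
$$L_1=\lfloor s_1/h\rfloor,\qquad c_\sigma=\tfrac18\cos^2s_1,\qquad\bar{\mathbf\Pi}(s)=\tfrac{1+\sin s}2\,(1,\dots,1).$$
Let $h_t=\rho J(x_t)/\sqrt n$ if $t$ is regular, and $h_t=0$ otherwise. Let $N_{\rm irr}$ count the irregular iterations $t<L_1$.

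**Lemma 6.** *The following are negligible:*

a) *$\rho N_{\rm irr}$;*

b) *$\sup_\phi\max_{t\le L_1}\big|\sum_{k<t}h_k\phi(kh)-\int_0^{th}\phi\big|$, where $\phi$ ranges over any fixed uniformly bounded, equicontinuous family of functions on $[0,s_1]$;*

c) *$\max_{t\le L_1}\|\mathbf\Pi_t-\bar{\mathbf\Pi}(th)\|$, and the event $\{\zeta\le L_1\}$.*

*Proof.* a) By (10),
$$\mathbf P(N_{\rm irr}\ge\epsilon/\rho)\le(L_1e^{-M'\Lambda/2})^{\lceil\epsilon/\rho\rceil}\le e^{-\epsilon M'\Lambda/(4\rho)}.$$
By (9) this is $e^{-\omega(R)}$.

b) By Lemma 2 and Doob's inequality, each of
$$\max_{t\le L_1}h\Big|\sum_{k<t}(J(x_k)/I-1)\Big|\qquad\text{and}\qquad\max_{t\le L_1}h\Big|\sum_{k<t}(\xi_k-1)\Big|$$
exceeds $\epsilon\le1$ with probability at most $2e^{-\epsilon^2K/(128h)}$. By (9), $K/h\ge nR/2$, so both variables are negligible.

Since $J(x)/\sqrt n\le1+x/n$, the irregular iterations contribute at most
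$$\rho N_{\rm irr}+\frac{\bar x}{I\sqrt n}\cdot h\sum_{k<L_1}\xi_k$$
to $\sum_k\rho J(x_k)/\sqrt n$. This is negligible, because $\bar x/I\le2\bar x/J(\bar x)=O(1+\sqrt{\bar x})=o(\sqrt n)$. We have proved b) for $\phi\equiv1$. The general case follows by approximating the family uniformly with step functions on a fixed grid.

c) Let $F(\mathbf\Pi)_i=p_iq_i\sqrt n/\sigma$. On $\{\sigma^2\ge c_\sigma n\}$, the map $F$ is bounded and Lipschitz for $\|\cdot\|$, with constants independent of $n$. On $[0,s_1]$ we have $\bar{\mathbf\Pi}'=F(\bar{\mathbf\Pi})$, and the model $\bar{\mathbf\Pi}(s)$ has $\sigma^2=\frac n4\cos^2s\ge2c_\sigma n$.

For regular $t<\zeta$, Lemma 4 b) gives $\rho(\boldsymbol\gamma_t-\mathbf\Pi_t)=h_t(F(\mathbf\Pi_t)+o(1))$. For irregular $t$ the left side has norm at most $\rho$. By (9), the bound (12) for $L=L_1$ is at most $2^{n+1}e^{-\epsilon^2nR/4}=e^{-\omega(R)}$. Together with a) and b), this shows that $e_t=\|\mathbf\Pi_t-\bar{\mathbf\Pi}(th)\|$ satisfies
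$$e_t\le Y+O(1)\sum_{k<t}h_ke_k\qquad(t\le\min\{\zeta,L_1\})$$
with a negligible $Y$.

Outside a negligible event, $\sum_{k<L_1}h_k\le2$. By Gronwall's inequality, the maximum of these $e_t$ is negligible. Finally, $\sigma^2/n$ is 1-Lipschitz, so $\zeta\le L_1$ would force $e_\zeta\ge c_\sigma$. □

We now follow position 1 and omit its index. Let $\theta_t=\arcsin(2p_t-1)$, and fix $\bar\theta\in(s_1,\pi/2)$. Call iteration $t$ *active* if $t<\zeta$ and $|\theta_t|\le\bar\theta$. Define
$$\Delta_t=\begin{cases}\rho(w_t-\gamma_t)/\sqrt{p_tq_t}&\text{if $t$ is regular and active,}\\ \text{an independent centered normal of variance }h/R&\text{if $t$ is regular and not active,}\\0&\text{if $t$ is irregular.}\end{cases}$$
Let $\Xi\in C[0,s_1]$ interpolate the values $\Xi(th)=\sum_{k<t}\Delta_k$ linearly for $t\le L_1$, and be constant afterwards. Let $\mathcal N_t$ be the event that iteration $t$ is regular and, if it is active, does not sample $1^n$. Put $\mathcal N=\bigcap_{t<L_1}\mathcal N_t$.

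For $v\in C[0,s_1]$, let $\mathcal S(v)=\frac12\int_0^{s_1}v'^2$ if $v$ is absolutely continuous with $v(0)=0$, and $\mathcal S(v)=\infty$ otherwise. For $r\in[0,s_1]$, let $\vartheta^{r,v}$ be the solution of
$$\vartheta(s)=r+\int_r^s\frac{\cos\vartheta(s')}{\cos s'}\,ds'+v(s)-v(r),\qquad r\le s\le s_1.$$
By Gronwall's inequality, $\vartheta^{r,v}(s)$ is jointly continuous in $(r,s,v)$.

**Lemma 7.**

a) *For closed $\mathcal C$ and open $\mathcal O$ in $C[0,s_1]$,*
$$\limsup\tfrac1R\ln\mathbf P(\Xi\in\mathcal C)\le-\inf_{\mathcal C}\mathcal S,\qquad\liminf\tfrac1R\ln\mathbf P(\Xi\in\mathcal O,\ \mathcal N)\ge-\inf_{\mathcal O}\mathcal S.$$

b) *The variable $\max_{t<L_1}|\theta_{t+1}-\theta_t|$ is negligible. There are also a constant $C$ and a negligible $Y$ such that*
$$|\theta_{t''}-\vartheta^{t'h,\Xi}(t''h)|\le C|\theta_{t'}-t'h|+Y$$
*whenever $t'\le t''\le L_1$ and $|\theta_t|\le\bar\theta$ for all $t'\le t<t''$.*

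*Proof.* a) Given $\mathcal F_t$ and $U_t$, the variable $Mw_t$ is binomial with parameters $M$ and $\gamma_t$. Let $\alpha$ range over a bounded set. In a regular active iteration,
$$\alpha R\Delta_t=yM(w_t-\gamma_t)\qquad\text{with}\qquad y=\alpha I/\sqrt{np_tq_t}=o(1).$$
By (9) and (11), the conditional expectation of $e^{\alpha R\Delta_t}$ is
$$\exp\big((1+o(1))Mp_tq_ty^2/2\big)=\exp\big((\alpha^2/2+o(1))Rh\big).$$
Excluding $1^n$ from the elite replaces each factor $1-\gamma_t+\gamma_te^y$ by $1-\gamma_t+(\gamma_t-\nu(1^n))e^y$. By (11), this multiplies the expectation by at least $(1-2e^{-\Lambda})^M$. With (10) we obtain, uniformly in $t$ and in the history,
$$\mathbf E[e^{\alpha R\Delta_t}\mid\mathcal F_t]\le e^{(\alpha^2/2+o(1))Rh},\qquad\mathbf E[e^{\alpha R\Delta_t}\mathbf 1_{\mathcal N_t}\mid\mathcal F_t]\ge(1-e^{-\Lambda/3})\,e^{(\alpha^2/2-o(1))Rh}.$$

Since $L_1e^{-\Lambda/3}\to0$, we have $\mathbf P(\mathcal N)\to1$. Moreover, under both $\mathbf P$ and $\mathbf P(\cdot\mid\mathcal N)$, the increments of $\Xi$ over any fixed grid have the same limiting scaled cumulant generating function as those of Brownian motion divided by $\sqrt R$. The Gärtner–Ellis theorem gives the finite-dimensional large deviation principles.

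By the first inequality and Doob's inequality, $\Xi$ moves by more than $\epsilon$ from its initial value on a given interval of length $d$ with probability at most $2\exp(-(\alpha\epsilon-\alpha^2d/2-o(1))R)$. Here the endpoints are rounded to multiples of $h$, and $\alpha>0$ is arbitrary but fixed. This control of the modulus of continuity makes $\Xi$ exponentially tight under both measures.

Finite-dimensional principles and exponential tightness together give the large deviation principle in $C[0,s_1]$ with rate $\mathcal S$, see [17, Theorem 4.6.1, Corollary 4.2.6 and Section 5.1]. It holds under both measures, which proves a).

b) By Lemma 6 c) we may assume $\zeta>L_1$. Hoeffding's inequality gives $\mathbf E[e^{M(w_t-\gamma_t)^2}\mid\mathcal F_t]\le3$. So by (9),
$$\mathbf P\Big(\sum_{t<L_1}\rho^2(w_t-\gamma_t)^2\ge\epsilon\Big)\le3^{2/h}e^{-\epsilon R/h}=e^{-\omega(R)}.$$
We also have $\sum_t\rho^2(\gamma_t-p_t)^2\le\rho N_{\rm irr}+O(\sum_th_t^2)$, and $h_t\le\sqrt{2\Lambda/n}=o(1)$. Hence $\sum_{t<L_1}(p_{t+1}-p_t)^2$ is negligible. This implies the first claim.

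In a regular active iteration, Taylor's formula and Lemma 4 b) give
$$\theta_{t+1}-\theta_t=h_t\Big(\frac{\cos\theta_t}{\cos(th)}+O(e_t)+o(1)\Big)+\Delta_t+O\big((p_{t+1}-p_t)^2\big),$$
with $e_t$ as in the proof of Lemma 6. In an irregular active iteration the change is $O(\rho)$. The sum of the absolute values of all error terms is negligible.

If $v$ ranges over a compact set, the functions $s\mapsto\cos\vartheta^{r,v}(\max\{r,s\})/\cos s$ form a bounded equicontinuous family. By exponential tightness and Lemma 6 b), the integral in the equation for $\vartheta^{t'h,\Xi}$ can therefore be replaced by its sum with weights $h_t$, at a uniformly negligible error. Subtracting the two equations and applying Gronwall's inequality proves the second claim. □

Put $\lambda(p)=e^{-2Np/\rho}\,\mathbf 1\{p\le2/3\}$. From a model with first marginal $p$, the probability that no solution ever has a 1 in position 1 is $\prod_{j\ge0}(1-p(1-\rho)^j)^N\ge\lambda(p)$. Hence, for every $L$,
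$$\mathbf P(\tau=\infty)\ge\mathbf E[\lambda(p_L)\mathbf 1\{\tau\ge L\}].\tag{13}$$
The next lemma bounds the right side. It also covers the *neutral process*, in which the elite consists of $M$ independent draws from $\mathbf\Pi_t$.

**Lemma 8.** *Fix any $c_\sigma>0$. Let $0<b\le1$, and let $L=e^{o(\Lambda)}$ be an integer with $\rho L\ge2\ln(2N/M)+18/b$. If $b\ge32I/\sqrt{c_\sigma n}$, then, uniformly over all initial models,*
$$\mathbf E[\lambda(p_L)\mathbf 1\{\tau\ge L\}]\ge(1-o(1))\,e^{-bMp_0/\rho}-e^{-2bM/(3\rho)}-\mathbf P(\zeta<L).$$
*The neutral process satisfies $\mathbf E\lambda(p_L)\ge e^{-bMp_0/\rho}-e^{-2bM/(3\rho)}$, without the condition involving $I$.*

*Proof.* Let $\psi(y)=8y/(8+y)$. For $\gamma\le3/4$ and $y\ge0$,
$$1-\gamma+\gamma e^{-y}\ge e^{-\gamma\psi(y)}.\tag{14}$$
The logarithm of the left side is concave in $\gamma$, so it suffices to check $\gamma=3/4$. There, comparing derivatives in $y$ reduces (14) to $(e^y+3)/4\ge(1+y/8)^2$, which holds.

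Let $t<\zeta$ and $p_t\le2/3$. By Lemma 4 b),
$$\mathbf E[\gamma_t\mid\mathcal F_t,\ t\text{ regular}]\le p_t\big(1+2I/\sqrt{c_\sigma n}\big)\le p_t(1+b/16).$$
As before, let $\mathcal G_t$ be the event that iteration $t$ does not sample $1^n$. In a regular iteration, (11) and (14) give
$$\mathbf E[e^{-yMw_t}\mathbf 1_{\mathcal G_t}\mid\mathcal F_t,U_t]=\big(1-\gamma_t+(\gamma_t-\nu(1^n))e^{-y}\big)^M\ge(1-4e^{-\Lambda})^Me^{-M\gamma_t\psi(y)}.$$
By (10) and Jensen's inequality,
$$\mathbf E[e^{-yMw_t}\mathbf 1_{\mathcal G_t}\mid\mathcal F_t]\ge(1-e^{-\Lambda/3})\exp\big(-(1+b/16)Mp_t\psi(y)\big).\tag{15}$$

Define $b_L=2N/M$ and, backwards in time,
$$b_t=\max\Big\{b,\ b_{t+1}-\frac{\rho\,b_{t+1}^2}{16+2b_{t+1}}\Big\}.$$
Since $b_{t+1}\ge b$ and $y-\psi(y)=y\psi(y)/8$, we have
$$b_t\ge(1-\rho)b_{t+1}+\rho(1+b/16)\psi(b_{t+1}).\tag{16}$$
Each backward step that does not end at $b$ lowers the concave increasing function $2\ln y-16/y$ by at least $\rho$. The values of this function at $2N/M$ and at $b$ differ by at most $2\ln(2N/M)+18/b\le\rho L$. Hence $b_0=b$.

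Let $V_t=e^{-Mb_tp_t/\rho}\mathbf 1\{\tau\ge t\}$. Stop at the first time at which $t=\zeta$, $p_t>2/3$ or $t=L$. Before that time, (15) and (16) give $\mathbf E[V_{t+1}\mid\mathcal F_t]\ge(1-e^{-\Lambda/3})V_t$. So the stopped value has expectation at least $(1-o(1))V_0$. On the other hand, the stopped value is at most
$$\mathbf 1\{\zeta<L\}+e^{-2bM/(3\rho)}+\lambda(p_L)\mathbf 1\{\tau\ge L\}.$$
This proves the first claim. For the neutral process, use (14) with $\gamma=p_t$ in place of (15), and omit $\zeta$ and $\tau$. □

*Proof of Theorem 2.* a) Take $s_1=(1-\epsilon)\pi/2$. By Lemma 6 c),
$$\mathbf P(\tau\le L_1)\le\mathbf P(\zeta\le L_1)+(L_1+1)Ne^{-c_\sigma n}\to0.$$

b) Fix $\eta>0$. By Lemma 5 there are $\theta'<\theta''<\pi/2$ with $A(\theta')\ge A-\eta$. Put $a=(1-\sin\theta'')/2$, and let $c,C$ be the constants of Theorem 1 for $a$ and $\beta$. Choose $\mu\in(0,1)$ so small that
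$$C\sqrt{2\mu}\le\epsilon,\qquad c/\sqrt{2\mu}\ge A.$$
Then choose $s_1<\pi/2$ with $1-\sin s_1\le\mu$, and $\bar\theta\in(\max\{s_1,\theta''\},\pi/2)$.

Suppose that $\theta_t\le-\theta''$ for some $t\le L_1$, and let $t''$ be the first such time. Let $t'-1$ be the last earlier time with $\theta_t\ge th$. It exists because $\theta_0=0$. Then $|\theta_t|\le\bar\theta$ for $t'\le t<t''$, and $|\theta_{t'}-t'h|\le h+\max_t|\theta_{t+1}-\theta_t|$. By Lemma 7 b), outside a negligible event $\Xi$ lies in the closed set
$$\mathcal C=\{v:\ \vartheta^{r,v}(s)\le-\theta'\text{ for some }0\le r\le s\le s_1\}.$$

For $v\in\mathcal C$ with $\mathcal S(v)<\infty$, follow the diagonal until time $r$ and $\vartheta^{r,v}$ afterwards. This path is admissible for $A(\theta')$ and costs at most $\mathcal S(v)$. Thus $\inf_{\mathcal C}\mathcal S\ge A-\eta$. Lemma 7 a) and a union bound over the positions give
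$$\mathbf P\big(\min_ip_{L_1,i}<a\big)\le n\,e^{-(A-\eta-o(1))R}.$$

By Lemma 6 c), $D_{L_1}\le\mu n$ outside a negligible event. Apply Theorem 1 from time $L_1\le T$ with $d=\mu n$. Here $g=\sqrt{\ell/(\mu n)}\ge I/\sqrt{2\mu n}$. So the optimum appears within $C\sqrt{2\mu}/h\le\epsilon T$ further iterations, except with probability $(n+2)e^{-AR}$. As $\eta$ was arbitrary, b) follows.

c) Fix $\eta\in(0,1)$. Take a reduced path $\vartheta$ that reaches $-\pi/2$ at a time $s_*<\pi/2$ and costs at most $A+\eta$. Choose $s_1\in(s_*,\pi/2)$. On $[0,s_*]$ we have $\vartheta=\vartheta^{0,v}$ for some $v$ with $\mathcal S(v)\le A+\eta$. Put
$$C_1=\max\{32/\sqrt{c_\sigma},\ 40/(s_1-s_*)\},$$
and choose $\bar\theta\in(s_1,\pi/2)$ with $C_1(1-\sin\bar\theta)/2\le\eta$.

Let $\mathcal O$ be the set of all $\tilde v$ with
$$\sup_{[0,s_*]}|\vartheta^{0,\tilde v}-\vartheta|<\tfrac12\min\{\bar\theta-s_1,\ \pi/2-\bar\theta\}.$$
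It is open and contains $v$. Let $t_0$ be the first time at which $|\theta_t|>\bar\theta$, and put
$$\mathcal E=\{t_0\le s_*/h,\ \ \theta_{t_0}<-\bar\theta,\ \ \tau\ge t_0\}.$$
By Lemma 6 c) and Lemma 7 b) with $t'=0$, the event $\{\Xi\in\mathcal O\}\cap\mathcal N$ implies $\mathcal E$, up to a negligible event. So Lemma 7 a) gives $\mathbf P(\mathcal E)\ge e^{-(A+\eta+o(1))R}$.

On $\mathcal E$, apply Lemma 8 from time $t_0$ with $b=C_1I/\sqrt n$ and $L=\lfloor(s_1-s_*)/h\rfloor$. We have $\rho L\ge(40-o(1))/b$. Since $I\le\sqrt{2\ell}$ and $\ell=o(n^{1/3})$, we also have $\ln(2N/M)=o(1/b)$. So the hypotheses of the lemma hold, and $bM/\rho=C_1R$. By (13) and the strong Markov property,
$$\mathbf P(\tau=\infty)\ge\mathbf P(\mathcal E)\big((1-o(1))e^{-\eta R}-e^{-2C_1R/3}\big)-\mathbf P(\zeta\le L_1)\ge e^{-(A+2\eta+o(1))R}.$$
As $\eta$ was arbitrary, c) follows. ■

### The proof of Theorem 3

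Theorem 2 assumes $R\to\infty$. The following lemma shows that the remaining parameter choices are unreliable.

**Lemma 9.** *If $\mathbf\Pi_0$ is uniform, $\ln(N/\rho)=o(n^{1/3})$ and $R=O(1)$, then $\liminf\mathbf P(\tau=\infty)>0$.*

*Proof.* By passing to subsequences, it suffices to treat two cases.

*Case 1: $M/\rho=\omega(\ln(2N/M))$.* Choose a constant $d\in(0,1/512]$ with $dR\le1/32$. Put $L=\lfloor dM/\rho^2\rfloor$ and $c_\sigma=1/8$. With probability $1-o(1)$, the following three statements hold.

- The first $L$ iterations are regular, by (10).
- The maximum in (12) is below $1/16$.
- The sum $\sum_{t<L}\rho J(x_t)/\sqrt n$ is below $1/16$. Indeed, its mean is $Lh\le dR\le1/32$ and its variance is at most $4Lh^2\to0$.

For regular $t<\zeta$, Lemma 4 b) gives $\|\boldsymbol\gamma_t-\mathbf\Pi_t\|\le J(x_t)/\sqrt n$. So the three statements imply $\|\mathbf\Pi_t-\mathbf\Pi_0\|<1/8$, and hence $\sigma_t^2>n/8$, for all $t\le\min\{\zeta,L\}$. Therefore $\mathbf P(\zeta\le L)\to0$.

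Since $I/\sqrt n=R\rho/M$, Lemma 8 applies with $b=20\rho/(dM)$. With (13) it gives
$$\mathbf P(\tau=\infty)\ge e^{-10/d}-e^{-40/(3d)}-o(1).$$

*Case 2: $M/\rho=O(\ln(2N/M))$.* Put $b=\rho/M$ and $L=\lceil(2\ln(2N/M)+18/b)/\rho\rceil$. Then $LM=O(\ln^2(2N))$. Write the first $L$ elites, each in random order, as the rows of an $LM\times n$ array.

The density of $\nu$ with respect to the model is at most $e^{x_t}$. By convexity and the chain rule, the law of the array has relative entropy at most
$$LM\bar x=O(\ln^3(2N))=o(n)$$
with respect to its law under the neutral process.

Under the neutral process the columns are independent and each row is uniform. So some row equals $1^n$ with probability at most $LM2^{-n}$. The entropy bound then gives, for CE,
$$\mathbf P(\tau<L)\le\frac{o(n)+\ln2}{n\ln2-\ln(LM)}\to0.$$

Relative entropy with respect to a product measure is superadditive. By symmetry, the first column thus has relative entropy $o(1)$. By Pinsker's inequality, its law is within $o(1)$ of the neutral one in total variation. As $p_L$ is a function of this column, (13) and the neutral part of Lemma 8 give
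$$\mathbf P(\tau=\infty)\ge e^{-1/2}-e^{-2/3}-o(1).\qquad\square$$

*Proof of Theorem 3.* Let $k(\beta)=\beta J(\ln(1/\beta))^2$. For $\beta=1-\Phi(z)$ this equals $\varphi(z)^2/(1-\Phi(z))$. Its logarithmic derivative in $z$ is $J-2z$, which is strictly decreasing by the proof of Lemma 2. Also, $k$ tends to 0 at both ends of $(0,1)$. So $k$ attains its maximum $\kappa$ only at $\beta^*$. By (1) and Lemma 2,
$$NT=\frac\pi2\cdot\frac{nR}{(M/N)I^2},\qquad\frac MN\,I^2\le k(M/N)\le\kappa.\tag{17}$$

*Upper bound.* Fix $\rho\in(0,1]$ and $\epsilon\in(0,1)$. Put $J^*=J(\ln(1/\beta^*))$ and
$$M=\Big\lceil\frac{(1+\epsilon)\rho\sqrt n\,\ln(n/\delta)}{AJ^*}\Big\rceil,\qquad N=\lceil M/\beta^*\rceil.$$
By Lemma 2, $I\to J^*$, so $AR=(1+\epsilon+o(1))\ln(n/\delta)$. For large $n$, Theorem 2 b) gives $\tau\le(1+\epsilon)T$ with probability at least $1-\delta$. By (17), the runtime is then at most $((1+\epsilon)^2+o(1))\,c^*n\ln(n/\delta)$. Now let $\epsilon\to0$.

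*Lower bound.* Consider any family of parameters whose runtime is at most $Q$ with probability at least $1-\delta$, where $Q=O(n\ln(n/\delta))$. Then $\ln Q=o(n^{1/3})$.

If $M=N$ or $N\ge Q$, each of the first $Q$ solutions is uniformly distributed. If $\rho\le1/(4Q)$, all marginals stay at most $3/4$ while these solutions are drawn. In these cases the success probability is at most $Q(3/4)^n\to0$. Hence, for large $n$, we have $M<N$ and $\ln(N/\rho)=o(n^{1/3})$.

Since $\delta\to0$, Lemma 9 forces $R\to\infty$. Theorem 2 c) then gives $(A+o(1))R\ge\ln(1/\delta)$, and Theorem 2 a) gives $Q\ge(1-o(1))NT$. With (17),
$$Q\ge(1-o(1))\,\frac{\kappa}{k(M/N)}\;c^*\,n\ln(1/\delta).\tag{18}$$
Since $k\le\kappa$, this completes a).

If $\delta=n^{-\omega(1)}$, then $\ln(n/\delta)\sim\ln(1/\delta)$, so the two bounds in a) agree. By (18), a family that attains them has $k(M/N)\to\kappa$, that is, $M/N\to\beta^*$. If $N=\omega(M)$, then $k(M/N)\to0$, and (18) excludes $Q=O(n\ln(1/\delta))$ along every subsequence. This proves b). ■
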